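# THE KRAUS RANK OF AN AUTOMATON: THE DISSIPATION NEEDED FOR STATE TRACKING IS UNCOMPUTABLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

State-space models (SSMs) with quantum channels as transitions can track every finite automaton in one layer, and their Kraus rank limits how much a single token may erase. We ask what Kraus rank a given automaton needs when the qudit dimension and the number of heads are unrestricted. We associate an automaton with each graph and characterize its rank exactly. For $r\ge2$, rank $r$ suffices with an affine readout precisely when the graph has a projective representation of value at most $r$. With a continuous readout the threshold is $r^2$. It follows that for every fixed $r\ge 2$ it is undecidable whether one layer of rank $r$ can track a given automaton, and that no algorithm approximates the least rank within a constant factor. We also show that coherence can replace dissipation. There are $N$-state automata that quantum heads track at rank two, while classical stochastic heads need rank $N^{\Omega(1/\log\log N)}$ at any width and any positive margin.

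## 1 INTRODUCTION

The automata that a selective SSM can follow depend on its transition family (Merrill et al., 2024). For the families studied so far, the limits are largely algebraic. They are expressed through eigenvalues or through the groups inside the automaton (Grazzi et al., 2025; Shakerinava et al., 2026), and sufficiently rich families remove them (Terzić et al., 2025).

CPTP-SSM (Anonymous, 2027) adds a different resource. Its heads hold $d\times d$ density matrices, and each token selects a channel with at most $r$ Kraus operators. That paper interprets $r$ as a budget for dissipation. It shows that $r=2$ implements a merge of two states and that $r=|Q|$ implements any automaton on $Q$, noting that the latter budget is not minimal. In its experiments, raising $r$ from one to four turns failure on modular arithmetic into success. This suggests a question: *given an automaton, what Kraus rank does it need?*

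The obvious candidate is the largest number of states that one symbol sends to the same state. This fails already for the automaton that remembers its last symbol, which one qubit tracks at rank two by using non-orthogonal states. A lower bound must allow for such encodings, for division of the task among heads, and for readouts that combine heads nonlinearly.

The closest earlier work is by Yılmaz et al. (2022), who measure the energy cost of a quantum finite automaton by its number of Kraus operators. They show that quantum automata have no advantage over deterministic ones at zero error, and that allowing error can lower the cost. An SSM needs only a positive gap between its output scores, so it belongs to the second regime.

We show that in this regime the least Kraus rank is uncomputable and the quantum advantage is unbounded. Both results come from one exact criterion. Its main step shows that a layer which keeps any positive margin at all lengths must contain an exactly orthogonal arrangement of subspaces. The arrangement appears in one copy of the layer if the readout is affine, and in two copies otherwise.

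## 2 BACKGROUND

### 2.1 Channels and Layers

A channel of Kraus rank at most $r$ is a map $\Phi[\rho]=\sum_{\ell=1}^r K_\ell\rho K_\ell^\dagger$ with $\sum_\ell K_\ell^\dagger K_\ell=I$. A *layer* over an alphabet $\Sigma$ consists of finitely many independent heads. Each head has a finite dimension, an initial density matrix, and a channel $\Phi_\sigma$ for each $\sigma\in\Sigma$. The layer has rank $r$ if all its channels have Kraus rank at most $r$. With one-hot inputs, the CPTP-SSM parameterization realizes every such assignment of channels (Anonymous, 2027, Appendices A.1–A.2). We write $\Phi_x$ for the channel applied by a word $x$.

A layer has *compression* at most $\lambda$ if all its channels satisfy $\Phi[I]\preceq\lambda I$. Rank $r$ implies compression at most $r$, because $K_\ell K_\ell^\dagger\preceq I$. Compression does not charge for unital noise, and its logarithm is the single-shot work cost of the channel (Faist et al., 2015). Our lower bounds hold for compression.

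A layer is *classical* if its initial states are diagonal and its channels map diagonal matrices to diagonal matrices. This includes all probabilistic automata. Their compression is the largest row sum of their column-stochastic transition matrices.

### 2.2 Projective Representations of Graphs

Graphs are finite, simple, and have at least one vertex. A *$(D,k)$-representation* of $G$ assigns a $k$-dimensional subspace $V_v\subseteq\mathbb C^D$ to each vertex, with $k\geq1$ and $V_u\perp V_v$ whenever $u\sim v$. Its *value* is $D/k$. We call $G$ *$R$-representable* if it has a representation of value at most $R$. The infimum of the values is the projective rank (Mančinska & Roberson, 2016). Restricting to coordinate subspaces gives the fractional chromatic number, which satisfies $\chi_f(G)\ge |V(G)|/\alpha(G)$ for the independence number $\alpha(G)$.

A *quantum 3-coloring* assigns to each vertex a projective measurement $(P_{v,c})_{c\in\mathbb Z_3}$ on a common finite-dimensional space, with $P_{u,c}P_{v,c}=0$ whenever $u\sim v$. We use three known results.

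**Theorem 1** (Slofstra, 2019; Harris, 2024a). *It is undecidable whether a graph has a quantum 3-coloring.*

**Theorem 2** (Ji et al., 2020; Harris, 2024b). *From a Turing machine one can compute a graph $G$ and a rational $\varepsilon>0$ with the following properties. If the machine halts, $G$ has a quantum 3-coloring. Otherwise, every finite-dimensional family of projective measurements $(P_{v,c})_{c\in\mathbb Z_3}$ satisfies $\sum_c\operatorname{tr}(P_{u,c}P_{v,c})\ge\varepsilon$ on some edge $uv$, where $\operatorname{tr}$ is the normalized trace.*

Theorem 2 is the synchronous form of $\mathrm{MIP}^*=\mathrm{RE}$ composed with Harris's reduction, whose soundness loss is computable by his Theorem 5.13.

**Theorem 3** (Frankl & Rödl, 1987). *Let $\Omega_n$ be the orthogonality graph on $\{\pm1\}^n$. There is $c>0$ such that $\alpha(\Omega_n)\le2^{(1-c)n}$ whenever $4$ divides $n$.*

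## 3 METHOD

### 3.1 The Kraus Rank of an Automaton

Let $\mathcal A=(Q,\Sigma,\delta,q_0)$ be a deterministic finite automaton. A *readout* is a family of continuous real functions $(g_q)_{q\in Q}$, called scores, of the tuple of head states.

**Definition 1** (Tracking). *A layer with a readout tracks $\mathcal A$ if there is a margin $\gamma>0$ such that, after every word, the score of the true state exceeds every other score by at least $\gamma$.*

**Definition 2** (Kraus rank of an automaton). *The least rank of a layer tracking $\mathcal A$ is $\kappa_{\rm cts}(\mathcal A)$. The least rank of one that does so with affine scores is $\kappa_{\rm aff}(\mathcal A)$.*

Definition 1 allows many hidden states to stand for the same automaton state. It includes the exact encodings of Anonymous (2027), since nearest-point decoding can be written with affine scores. Hence $\kappa_{\rm cts}\le\kappa_{\rm aff}\le|Q|$.

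### 3.2 Graph Automata

We want an automaton that forces a layer to keep overwriting a vertex while always being able to distinguish it from its neighbors with certainty.

**Definition 3** (Graph automaton). *The alphabet of $\mathcal A_G$ has a write $w_v$ and a check $c_v$ for each vertex $v$, and a separator $\#$. Its live states are pairs $(p,s)$ of a register $p\in V(G)\cup\{\circ\}$ and a flag $s\in\{0,1\}$. It starts at $q_0=(\circ,0)$, and its transitions are*

$$
(p,s)\xrightarrow{w_v}(v,s),\qquad (v,s)\xrightarrow{c_v}(\circ,s),\qquad (v,s)\xrightarrow{c_u}(\circ,1)\ \ \text{if } u\sim v,\qquad (\circ,1)\xrightarrow{\#}(\circ,0).
$$

*All remaining transitions lead to an absorbing state $\bot$.*

A check *passes* if it names the vertex just written and *fails* if it names a neighbor. To stay alive, the automaton must see a failed check before each separator. A layer must therefore notice when an arbitrarily long run of checks has passed. Intuitively, a small chance of false alarm at each check would eventually destroy this evidence.

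The automaton has $2|V(G)|+3$ states and contains no nontrivial group. Indeed, a nonempty word sets the register to a fixed value $p$ or reaches $\bot$, and it acts monotonically on the chain $\bot<(p,0)<(p,1)$. All its periodic states are therefore fixed.

### 3.3 The Rank Criterion

All proofs appear in Appendix A.

**Theorem 4** (Rank criterion). *For every graph $G$ and every integer $r\ge2$,*

$$
\kappa_{\rm aff}(\mathcal A_G)\le r\iff G\text{ is }r\text{-representable},\qquad
\kappa_{\rm cts}(\mathcal A_G)\le r\iff G\text{ is }r^2\text{-representable}.
$$

The theorem follows at once from the next two propositions.

**Proposition 1** (Construction). *Let $r\ge2$. If $G$ has an $(rk,k)$-representation, then a layer of rank $r$ with heads of dimension at most $3rk$ tracks $\mathcal A_G$ with an affine readout. If $G$ has an $(r^2k,k)$-representation, then a layer of rank $r$ tracks $\mathcal A_G$ with a quadratic readout.*

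The second construction stores only every other write, so it has two steps in which to erase. A random phase determines which writes are stored. A failed check makes the phase deterministic, and a quadratic readout can detect this loss of randomness. The converse shows that no continuous readout gains more.

**Proposition 2** (Extraction). *Suppose a layer with compression at most $\lambda$ and heads of dimension at most $d$ tracks $\mathcal A_G$. Let $R=\lambda$ if the readout is affine and $R=\lambda^2$ otherwise. Then $G$ has a $(D,k)$-representation with $D\le Rk$ and $D\le d^2$. If the layer is classical, then $\chi_f(G)\le R$.*

Neither the margin nor the number of heads enters these bounds.

Finally, rank can be exchanged for time. Let $\mathcal A^{[m]}$ be the automaton on $Q\times\mathbb Z_m$ that starts at $(q_0,0)$, advances its clock at every step, and applies $\delta$ only when the clock is $0$.

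**Lemma 1** (Slowing). *For either kind of readout, $\kappa(\mathcal A^{[m]})\le r$ if and only if $\kappa(\mathcal A)\le r^m$. Passing from $\mathcal A$ to $\mathcal A^{[m]}$ multiplies head dimensions by $1+r+\dots+r^{m-1}$. Passing back preserves head dimensions and classicality, and turns compression $\lambda$ into at most $\lambda^m$.*

## 4 CONSEQUENCES

### 4.1 Choosing the Kraus Rank

Rank one is easy to recognize. It suffices exactly when each symbol permutes the reachable states, as for unitary quantum automata (Brodsky & Pippenger, 2002). Every larger rank behaves differently, including the value $r=4$ used in most CPTP-SSM experiments.

**Theorem 5** (Uncomputability). *Let $\kappa$ be $\kappa_{\rm aff}$ or $\kappa_{\rm cts}$, and fix an integer $r\ge2$.*

1. *It is undecidable whether a given automaton satisfies $\kappa(\mathcal A)\le r$.*
2. *Among automata with $\kappa(\mathcal A)\le r$, the qudit dimension needed at rank $r$ has no computable upper bound, even when the number of heads is unrestricted.*
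3. *No algorithm approximates $\kappa(\mathcal A)$ within a constant factor.*

### 4.2 Coherence in Place of Dissipation

The general automaton construction of Anonymous (2027) uses only diagonal states. The off-diagonal entries can reduce its rank almost as far as possible.

**Theorem 6** (Unbounded advantage). *For infinitely many $N$ there is an $N$-state automaton tracked at rank two, with an affine readout, by heads of dimension $O(\log^2N)$. Every classical layer tracking it, with any readout, has compression and rank $N^{\Omega(1/\log\log N)}$.*

Thus each quantum head erases at most one bit per token, while some classical transition must erase $\Omega(\log N/\log\log N)$ bits. Since $\log_2N$ bits always suffice classically, the gap in bits is optimal up to a factor $O(\log\log N)$.

**A small example.** Cabello et al. (1996) give 18 vectors in $\mathbb R^4$ forming nine orthogonal bases, with each vector in two of them. Their orthogonality graph $G_{18}$ is 4-representable and contains $K_4$. An independent set meets each basis at most once, so $\alpha\le4$ and $\chi_f\ge9/2$. This separates quantum from classical heads at 39 states (Table 1).

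| Automaton | States | $\kappa_{\rm aff}$ | $\kappa_{\rm cts}$ | Classical, affine | Classical, continuous |
|---|---|---|---|---|---|
| $\mathcal A_{K_9}$ | 21 | 9 | 3 | $\ge9$ | $\ge3$ |
| $\mathcal A_{G_{18}}$ | 39 | 4 | 2 | $\ge5$ | $\ge3$ |
| $\mathcal A_{\Omega_n}^{[m]}$, $n=2^m$ | $N$ | 2 | 2 | $N^{\Omega(1/\log\log N)}$ | $N^{\Omega(1/\log\log N)}$ |

Table 1: **Least Kraus rank by readout and head type.** All entries allow any number of heads of any dimension.

## 5 CONCLUSION

We characterized the Kraus rank needed to track graph automata by projective representations of the underlying graphs. On these automata a nonlinear readout gains exactly a square root. The characterization shows that the dissipation a finite automaton requires cannot be computed from its transition table, and that it can be far smaller for density matrices than for probability vectors.

**Limitations and future work.** The results concern one layer, exact arithmetic, and all sequence lengths. They do not address training. They also do not extend to deep models, since the permutations and two-state resets of a Krohn–Rhodes cascade have rank at most two (Krohn & Rhodes, 1965). Our alphabets and head counts grow with the graph. The lower bounds cover encodings with one hidden state per automaton state, but we do not prove undecidability for that narrower notion, or for a fixed qudit dimension. We also leave open whether the classical bound in Theorem 6 can be raised to $N^{\Omega(1)}$.

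## REPRODUCIBILITY STATEMENT

No result relies on computation. Appendix A uses Theorems 1–3 and standard textbook facts. Theorem 4 is independent of Theorems 1–3.

## A PROOFS

### A.1 Conventions

A word is *legal* if each $c_u$ immediately follows some $w_v$ with $v=u$ or $v\sim u$, and each $\#$ immediately follows a check. Illegal words lead to $\bot$.

A *prefix* is a nonempty legal word without $\#$. It leads to a live state $(p,s)$, and we call it *clean* if $s=0$ and *marked* if $s=1$. A *block* is a prefix that ends in a check. A legal word leads to $\bot$ exactly when one of its separators closes a clean block.

Let $\mathcal E=\mathbb C^r$. An isometry $W\colon H\to H\otimes\mathcal E$ defines a channel $\rho\mapsto\operatorname{Tr}_{\mathcal E}W\rho W^\dagger$ of rank at most $r$. For subspaces $X,Y\subseteq H$, the rule $X\rightsquigarrow Y$ denotes any isometry from $X$ into $Y\otimes\mathcal E$. One exists whenever $\dim X\le r\dim Y$. Rules with mutually orthogonal sources and mutually orthogonal targets combine into one isometry. An isometry defined on a subspace of $H$ extends to all of $H$.

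### A.2 Proof of Proposition 1

**Bookkeeping heads.** A map on a finite set whose fibers have size at most two acts on basis states at rank two, by one rule for each nonempty fiber. We use two families of such heads.

For each register value $p$, a two-state head stores a bit $a_p$ that records whether the last symbol sets the register to $p$. Here $w_v$ sets it to $v$ and all other symbols set it to $\circ$. Initially only $a_\circ$ equals $1$.

For each symbol $\tau$ that is a check or $\#$, a head has the states *idle*, *ready* and *error*. It starts in idle, and error is absorbing. A symbol $\sigma\ne\tau$ sends both idle and ready to ready if $\tau$ may legally follow $\sigma$, and to idle otherwise. The symbol $\tau$ sends ready to idle and idle to error. The total weight $e$ on the error states is $0$ after legal words and at least $1$ after illegal ones.

It remains to construct a main head with two functions $f,z$ of its state, taking values in $[0,1]$. After a legal word we require $(f,z)=(s,0)$ if the automaton is in $(p,s)$, and $z=1$ if it is in $\bot$. The scores

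$$
g_{(p,0)}=a_p+1-f,\qquad g_{(p,1)}=a_p+f,\qquad g_\bot=3(e+z)
$$

then track $\mathcal A_G$ with margin $1$.

**Affine readout.** Take three copies $F_0,F_1,F_\bot$ of $\mathbb C^{rk}$, and let $V_v^i\subseteq F_i$ be the copy of $V_v$. Start in $F_0$ and use the rules

$$
\begin{aligned}
w_v&:\quad F_i\rightsquigarrow V_v^i\quad (i=0,1,\bot),\\
c_u&:\quad V_u^0\rightsquigarrow F_0,\qquad (F_0\ominus V_u^0)\oplus F_1\rightsquigarrow F_1,\qquad F_\bot\rightsquigarrow F_\bot,\\
\#&:\quad F_1\rightsquigarrow F_0,\qquad F_0\oplus F_\bot\rightsquigarrow F_\bot .
\end{aligned}
$$

The dimension conditions hold because $r\ge2$. After $w_v$, the state is supported in a copy of $V_v$. This equals $V_u$ for a passing check and is orthogonal to $V_u$ for a failing one. By induction, after a legal word the state is supported in $F_s$ if the automaton is live with flag $s$, and in $F_\bot$ otherwise. Let $f$ and $z$ be the weights on $F_1$ and $F_\bot$.

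**Quadratic readout.** The head space is $\mathbb C^2\otimes(H_0\oplus H_1)$, where $\dim H_0=rk$, $\dim H_1=r^2k$, and $V_v\subseteq H_1$. Call the basis index $b$ of $\mathbb C^2$ the *bit*, and the index $j$ of $H_j$ the *phase*. Start with $b=0$ and $j$ uniformly random. Fix $B_0\subseteq H_0$ of dimension $k$ and $B_1\subseteq H_1$ of dimension $(r+1)k$. Writes and checks leave the bit unchanged and act by

$$
\begin{aligned}
w_v&:\quad H_0\rightsquigarrow V_v,\qquad H_1\rightsquigarrow H_0,\\
c_u&:\quad V_u\rightsquigarrow B_0,\qquad H_0\oplus(H_1\ominus V_u)\rightsquigarrow B_1 .
\end{aligned}
$$

The last rule is available since $r+r^2-1\le r(r+1)$. Since $r+2\le r^2$, there are also isometries $U_j\colon B_0\oplus B_1\to H_j\otimes\mathcal E$ for $j=0,1$. Let $\#$ act by an extension of the isometry

$$
|b\rangle\otimes\psi\ \longmapsto\ |b\oplus j\rangle\otimes\tfrac1{\sqrt2}(U_0\psi+U_1\psi),\qquad\psi\in B_j .
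$$

In a legal word, the second tensor factor is supported in $H_0\oplus V_v$ after $w_v$, and in $B_0\oplus B_1$ after a check. On these supports, components with different labels $(b,j)$ have orthogonal images, even after projection onto an output label. The distribution of $(b,j)$ therefore evolves as follows.

- A write or a passing check flips $j$.
- A failing check sets $j=1$.
- A separator replaces $b$ by $b\oplus j$ and draws a new uniform $j$ independently.

Within a block, $j$ is independent of $b$. It is uniform while the block is clean and deterministic once the block is marked. Hence $b$ is deterministic until a clean block is closed, and uniform from then on. The functions

$$
f=(2\Pr[j=1]-1)^2,\qquad z=4\Pr[b=0]\Pr[b=1]
$$

have the required values. $\square$

### A.3 From a Margin to a One-Sided Test

Fix a layer as in Proposition 2. Combine its $n_q$ heads into one, with Kraus operators $\bigoplus_hK_\ell^{(h)}$ and initial state $\rho_0=n_q^{-1}\bigoplus_h\rho_0^{(h)}$. The original head states are linear functions of the combined state, and $\Phi_\sigma[I]\preceq\lambda I$ still holds.

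Let $\mathfrak B$ be the algebra of block-diagonal matrices. For a classical layer we may instead take the diagonal matrices. In either case $\mathfrak B$ contains $\rho_0$ and is preserved by every $\Phi_\sigma$. Write $\bar\Phi$ for the channel whose Kraus operators are the entrywise conjugates of those of $\Phi$.

**Lemma 2** (One-sided test). *For some $t\geq1$, the following holds with*

$$
(\Theta_\sigma,\mathfrak B')=\begin{cases}(\mathrm{id}_t\otimes\Phi_\sigma,\ \mathbb C^t\otimes\mathfrak B)&\text{for an affine readout},\\ (\mathrm{id}_t\otimes\Phi_\sigma\otimes\bar\Phi_\sigma,\ \mathbb C^t\otimes\mathfrak B\otimes\mathfrak B)&\text{otherwise},\end{cases}
$$

*where $\mathbb C^t$ denotes the diagonal $t\times t$ matrices. There are positive semidefinite matrices $\omega\in\mathfrak B'$ and $M$, and a number $\eta>0$, such that $\operatorname{Tr}(M\Theta_y[\omega])$ is zero for every marked block $y$ and at least $\eta$ for every clean block $y$.*

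*Proof.* Consider words $x=y_1\#\cdots y_n\#$ made of blocks. Let $S$ be the closure of the set of $\Phi_x$ in which all blocks are marked, including the empty word. Let $Z$ be the closure of the set of $\Phi_x$ in which some block is clean. For an affine readout, replace both sets by their closed convex hulls.

Then $S$ is a compact monoid, $Z$ is a compact semigroup, and $SZS\subseteq Z$. With $\Delta=g_{q_0}-g_\bot$, tracking gives

$$
\Delta(T\rho_0)\ge\gamma\quad(T\in S),\qquad \Delta(T\rho_0)\le-\gamma\quad(T\in Z).\tag{1}
$$

Choose an idempotent $E\in S$ of least rank as a linear map. Let $L$ be the image under $E$ of the Hermitian part of $\mathfrak B$. It contains $E\rho_0$ and is preserved by $ET$ for all $T\in S\cup Z$. Put $\Lambda=E\Phi_\#$, and let $\Lambda^*$ be its adjoint.

*Affine readout.* Let $T\in S$. The Cesàro means of the powers of $ETE$ converge to an idempotent $E'\in S$ with $ETE\,E'=E'$. Its range lies in the range of $E$, so the two ranges are equal by minimality. Thus $ET$ is the identity on $L$.

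Now let $T\in Z$. By (1), $ETE\rho_0\ne E\rho_0$. So $ET$ moves some extreme point $\psi$ of the compact convex set $C$ of density matrices in $L$. Let $\Pi_\psi$ be the support projection of $\psi$. If $ET\psi$ were supported within $\Pi_\psi$, then $(\psi-\theta ET\psi)/(1-\theta)$ would belong to $C$ for small $\theta>0$. Extremality would then give $ET\psi=\psi$, a contradiction.

Consequently the continuous nonnegative functions

$$
h_\psi(T)=\operatorname{Tr}\big((I-\Pi_\psi)\,ET\psi\big),\qquad\psi\in C,
$$

all vanish on $S$, and at each point of $Z$ at least one is positive. By compactness, a finite sum $h_{\psi_1}+\dots+h_{\psi_t}$ is at least some $\eta>0$ on $Z$. Take $\omega=\bigoplus_i\psi_i$ and $M=\bigoplus_i\Lambda^*[I-\Pi_{\psi_i}]$, and evaluate at $T=\Phi_\#\Phi_y$.

*Continuous readout.* Let $T\in S$. The closure of the positive powers of $ETE$ is a compact semigroup, so it contains an idempotent $E'=\lim_i(ETE)^{n_i}$. By minimality, $E'$ has the same range as $E$ and therefore fixes $L$. Channels do not increase the trace norm, so for $X\in L$,

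$$
\|X\|_1=\lim_i\|(ET)^{n_i}X\|_1\le\|ETX\|_1\le\|X\|_1 .
$$

Thus $ET$ is an isometry of $L$.

For $T\in Z$, the map $ET$ is not an isometry of $L$. Otherwise some sequence of its positive powers would converge to the identity on $L$. This would give $(ETE)^{n_i}\rho_0\to E\rho_0$ with $(ETE)^{n_i}\in Z$, contradicting (1).

Write $X\in L$ as $X_+-X_-$, with positive and negative parts $X_\pm\in\mathfrak B$. A channel preserves $\|X\|_1$ exactly when it maps $X_+$ and $X_-$ to matrices with orthogonal supports. So the continuous nonnegative functions

$$
h_X(T)=\operatorname{Tr}\big(ET[X_+]\;ET[X_-]\big),\qquad X\in L,
$$

all vanish on $S$, and at each point of $Z$ at least one is positive. Choose $X_1,\dots,X_t$ with $\sum_ih_{X_i}\ge\eta>0$ on $Z$.

For $|\Gamma\rangle=\sum_a|a\rangle|a\rangle$ and Hermitian $A,B$, we have $\operatorname{Tr}(AB)=\langle\Gamma|A\otimes\bar B|\Gamma\rangle$. Hence

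$$
\omega=\bigoplus_iX_{i,+}\otimes\overline{X_{i,-}},\qquad M=I_t\otimes(\Lambda\otimes\bar\Lambda)^*\big[|\Gamma\rangle\langle\Gamma|\big]
$$

satisfy $\operatorname{Tr}(M\Theta_y[\omega])=\sum_ih_{X_i}(\Phi_\#\Phi_y)$, as required. $\square$

### A.4 From a One-Sided Test to Orthogonal Subspaces

**Lemma 3** (Orthogonality). *In the setting of Lemma 2, there are nonzero subspaces $(V_v)_{v\in V(G)}$, with projections in $\mathfrak B'$, such that $V_u\perp V_v$ whenever $u\sim v$. Moreover, every Kraus operator of $\Theta_{w_v}$ maps $U=\sum_uV_u$ into $V_v$.*

*Proof.* For each register value $p$, let $N_p$ be the span of the supports of $\Theta_y[\omega]$ over all marked prefixes $y$ with register $p$. Let $P_p$ be the projection onto $N_p^\perp$. Let $C_p$ be the closure of the set of $\Theta_y[\omega]$ over all clean prefixes with register $p$. Each $C_p$ is nonempty and compact. Define the *mass* of $\rho\in C_p$ to be $\operatorname{Tr}(P_p\rho)$.

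Suppose a write or a legal check $\sigma$ takes the register from $p$ to $p'$. Marked prefixes remain marked, so each Kraus operator $K$ of $\Theta_\sigma$ satisfies $KN_p\subseteq N_{p'}$. Equivalently $P_{p'}K=P_{p'}KP_p$, which gives

$$
P_{p'}\,\Theta_\sigma[\rho]\,P_{p'}=P_{p'}\,\Theta_\sigma[P_p\rho P_p]\,P_{p'}.\tag{2}
$$

Call writes and passing checks *clean moves*. They map $C_p$ into $C_{p'}$, and by (2) they do not increase mass.

By Lemma 2, $M$ vanishes on $N_\circ$, so $M\preceq\|M\|P_\circ$. Every element of $C_\circ$ therefore has mass at least $\eta/\|M\|$. Applying a passing check gives the same bound on each $C_v$. Thus the least mass over all $p$ and all $\rho\in C_p$ is attained and positive.

Clean moves send minimizers to minimizers, and they connect any two register values. Hence every $C_p$ contains a minimizer. Define

$$
V_p=\operatorname{span}\{\operatorname{supp}(P_p\rho P_p):\rho\in C_p\text{ is a minimizer}\}.
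$$

This is a nonzero subspace of $N_p^\perp$. Its projection lies in $\mathfrak B'$, because that algebra is closed under support projections, joins and complements.

Apply a clean move to a minimizer $\rho$. Mass is conserved, so the outer projections on the right of (2) remove no trace. They can therefore be dropped, giving $\Theta_\sigma[P_p\rho P_p]=P_{p'}\Theta_\sigma[\rho]P_{p'}$. It follows that

$$
KV_p\subseteq V_{p'}\quad\text{for every Kraus operator $K$ of a clean move.}\tag{3}
$$

This proves the claim about writes.

Let $u\sim v$, and let $K_\ell$ be the Kraus operators of $\Theta_{c_u}$. By (3), $K_\ell V_u\subseteq N_\circ^\perp$. The same check turns any prefix with register $v$ into a marked block. So $K_\ell$ maps both $N_v$ and the support of every $\rho\in C_v$ into $N_\circ$. Since $\operatorname{supp}(P_v\rho P_v)\subseteq\operatorname{supp}\rho+N_v$, we get $K_\ell V_v\subseteq N_\circ$. For $\xi\in V_u$ and $\zeta\in V_v$, completeness now gives

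$$
\langle\xi,\zeta\rangle=\sum_\ell\langle K_\ell\xi,K_\ell\zeta\rangle=0.\qquad\square
$$

### A.5 Proof of Proposition 2

Both forms of $\Theta$ satisfy $\Theta_\sigma[I]\preceq RI$. Let $\Pi_U$ be the projection onto $U$. By Lemma 3, $\Theta_{w_v}[\Pi_U]$ is supported in $V_v$. It has trace $\dim U$ and is bounded above by $RI$. Therefore

$$
\dim U\le R\dim V_v\qquad\text{for every }v.\tag{4}
$$

Shrinking all the $V_v$ to their least dimension gives a representation in $U$ of value at most $R$.

For the dimension bound, take $\mathfrak B$ block-diagonal. Then $\mathfrak B'$ is a direct sum of matrix algebras of size at most $d^2$, each preserved by every $\Theta_\sigma$. The spaces $U$ and $V_v$ split along these summands. Choose a summand in which $U$ is nonzero and repeat the argument for (4) there. This gives $D\le d^2$.

For a classical layer, take $\mathfrak B$ diagonal. Then $U$ and all the $V_v$ are coordinate subspaces, and (4) gives $\chi_f(G)\le R$. $\square$

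### A.6 Proof of Lemma 1

Given a layer for $\mathcal A^{[m]}$, the channels $\Phi_\sigma^m$ and the scores $g_{(q,0)}$ track $\mathcal A$. Rank and compression are at most raised to the power $m$. Dimensions and classicality are unchanged.

Conversely, take a layer of rank $r^m$ tracking $\mathcal A$ with margin $\gamma$. Replace each head space $H$ by $\bigoplus_{j\in\mathbb Z_m}H_j$, where $H_0=H$ and $H_j=H\otimes\mathcal E^{\otimes(m-j)}$ for $1\le j<m$. Start in $H_0$.

On $H_0$, the symbol $\sigma$ applies a Stinespring isometry of $\Phi_\sigma$ into $H\otimes\mathcal E^{\otimes m}=H_1\otimes\mathcal E$. On every other $H_j$, it applies the identification $H_j=H_{j+1}\otimes\mathcal E$. The resulting channel has rank at most $r$.

The occupied summand gives the clock, and tracing out the copies of $\mathcal E$ recovers the original head state linearly. Let the score of $(q,j)$ be the old score of $q$ plus $\gamma$ times the weight of $H_j$ in the first head. These scores track $\mathcal A^{[m]}$ with margin $\gamma$, and they are affine if the old scores were. $\square$

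### A.7 Proof of Theorem 5

**Part 1.** Put $R=r^2\geq4$. Given $G$, let $G'=(G\,\square\,K_3)\vee K_{R-3}$. It has vertices $(v,c)$ for $c\in\mathbb Z_3$, with edges $(v,c)\sim(v,c')$ for $c\ne c'$ and $(u,c)\sim(v,c)$ for $u\sim v$. It also has $R-3$ vertices adjacent to every other vertex. Kidmose-Frederiksen & Nielsen (2026) use this graph, and the cyclic shift below, for quantum $R$-coloring. We claim that $G'$ is $R$-representable exactly when $G$ has a quantum 3-coloring.

Given a coloring on $\mathbb C^k$, the projections $\bigoplus_{j\in\mathbb Z_3}P_{v,c+j}$ have rank $k$ and give a $(3k,k)$-representation of $G\,\square\,K_3$. Add an orthogonal copy of $\mathbb C^k$ for each remaining vertex.

Conversely, take an $(Rk,k)$-representation of $G'$. The subspaces of the $R-3$ added vertices leave an orthogonal complement of dimension $3k$. For each $v$, the three spaces $V_{(v,c)}$ decompose this complement orthogonally. Their projections form a quantum 3-coloring.

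By Theorem 4 and Lemma 1,

$$
\kappa_{\rm cts}(\mathcal A_{G'})\le r\iff\kappa_{\rm aff}(\mathcal A_{G'}^{[2]})\le r\iff G\text{ has a quantum 3-coloring}.
$$

The last condition is undecidable by Theorem 1.

**Part 2.** Suppose a computable dimension bound existed, and let $d$ be its value on the automaton of Part 1. By Lemma 1 and Proposition 2, $G'$ would be $R$-representable exactly when it had a representation of value at most $R$ with $D\le d^2$. For each of the finitely many pairs $(D,k)$, existence is a sentence in the first-order theory of the reals, which is decidable. This contradicts Theorem 1.

**Part 3.** Given a Turing machine, take $G$ and $\varepsilon$ from Theorem 2, and put $J=G\,\square\,K_3$. If the machine halts, $J$ is 3-representable.

If it does not halt, $J$ is not $(3+\varepsilon)$-representable. Otherwise the three projections at each vertex $v$ of $G$ would leave a remainder projection of normalized trace at most $\varepsilon/3$. Adding this remainder to color $0$ gives projective measurements with $\sum_c\operatorname{tr}(P_{u,c}P_{v,c})\le2\varepsilon/3$ on every edge. This contradicts Theorem 2.

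We amplify the gap by the standard lexicographic product $J_1[J_2]$. In it, $(u,x)\sim(v,y)$ if $u\sim v$, or if $u=v$ and $x\sim y$. Tensoring representations of the factors multiplies their values. Conversely, suppose every representation of $J_i$ has value at least $\beta_i$. In a $(D,k)$-representation of the product, the subspaces over each $u$ span a space of dimension at least $\beta_2k$. These spans are orthogonal along the edges of $J_1$, so $D\ge\beta_1\beta_2k$.

Apply Theorem 4 to the $n$-th lexicographic power of $J$ for $\kappa_{\rm aff}$, or to the $2n$-th power for $\kappa_{\rm cts}$. The resulting automaton has $\kappa\le3^n$ if the machine halts, and $\kappa\ge(3+\varepsilon)^n$ otherwise. For any constant approximation factor we can compute an $n$ at which such an approximation separates the two cases. This would decide the halting problem. $\square$

### A.8 Proof of Theorem 6

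Let $n=2^m$ with $m\ge2$, and consider $\mathcal A_{\Omega_n}^{[m]}$. It has $N=m(2^{n+1}+3)$ states, so $n=\Theta(\log N)$ and $m=\Theta(\log\log N)$.

The lines spanned by the vertices of $\Omega_n$ form an $(n,1)$-representation. Proposition 1 gives a layer of rank $2^m$ for $\mathcal A_{\Omega_n}$, with an affine readout and heads of dimension at most $3n$. Lemma 1 turns it into a layer of rank two for the slowed automaton, with heads of dimension less than $3n^2$.

Now suppose a classical layer of compression $\lambda\geq1$ tracks the slowed automaton. Lemma 1 gives a classical layer of compression at most $\lambda^m$ for $\mathcal A_{\Omega_n}$. By Proposition 2 and Theorem 3,

$$
\lambda^{2m}\ge\chi_f(\Omega_n)\ge2^{cn}.
$$

Hence $\lambda\ge2^{cn/(2m)}=N^{\Omega(1/\log\log N)}$. $\square$

## B RELATED WORK

**Energy cost of finite memory.** Our lower bounds use only the distinction between $q_0$ and $\bot$. They therefore also apply to recognizing the language of live words with an isolated cut point. Theorem 6 thus shows that the zero-error equality of quantum and classical cost (Yılmaz et al., 2022) fails by an unbounded amount once both kinds of machine may err. Thompson et al. (2025) prove an unbounded quantum advantage in average work for agents that reproduce a stochastic input–output process. Our task is deterministic, and the classical machine need only keep a positive margin.

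**Orthogonality graphs.** Distinguishing equal from orthogonal sign vectors, with a lower bound from Frankl and Rödl, is the communication problem of Buhrman et al. (1998). Prakash (2026) uses the gap between orthogonal rank and chromatic number to separate the memory sizes of quantum and exact classical automata on a promise problem. Our write and check symbols follow this pattern. What is new is that a total automaton forces the orthogonality, even when memory is unrestricted and the layer need not be exact.

**Compact semigroups of channels.** Blondel et al. (2005) use closures of transition semigroups to study decision problems whose input is a quantum automaton. In Theorem 5 the input is a classical transition table. Lemma 2 draws on the view of preserved information as a trace-norm isometry (Blume-Kohout et al., 2010). The minimal-mass argument in Lemma 3 is related to the decomposition of the non-halting subspace by Ambainis & Freivalds (1998).
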